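# TEAM PROBLEMS WITH FINITE ACTION SPACES: EXACT OPTIMALITY TESTS BASED ON BEST REPLIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which neighborhood tests certify the optimality of a static team strategy under every information structure. The number of players is arbitrary, the action and state sets are finite, and every action is assumed to be the unique best reply to some belief. No order or convexity is assumed. Each tie between two actions of one player generates a set of moves by repeated best replies. We prove that a strategy is optimal if it cannot be improved within any of these sets. Conversely, every valid test must contain each of them, provided that actions may be prescribed at some observations, or that every action is the only optimal choice at some observation of some problem. For rational costs the sets are computable in time polynomial in the size of the cost table.

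**Key words.** team theory, local optimality, best reply, discrete convexity

**AMS subject classifications.** 93A14, 93E20, 90C27

## 1. Introduction

In the team model of Marschak [13], several players with private observations minimize a common expected cost. A basic question is how to recognize an optimal strategy. For differentiable convex costs, Radner [17] and Krainak, Speyer, and Marcus [12] showed that, under integrability conditions, it suffices to check stationarity. Convexity is a property of the cost alone, so the same check serves whatever the players observe.

For discrete actions the optimization problem is NP-hard [16], and there is no derivative to tell us which strategies should be compared. De Waal and van Schuppen [23], motivated by load balancing, proposed Hajek's multimodularity [8] as a substitute for convexity. For two players and a particular information structure on three events, they proved that a strictly person-by-person optimal strategy is optimal if it is no worse than twelve of its neighbors. They left open how far the search can be reduced, and what happens for other information structures and for more players.

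Most related work gives sufficient conditions. Ui [22] and Bauso and Pesenti [1] treat deviations by single players or small groups. In discrete convex analysis, local optimality criteria are known for integrally convex functions [5], $L^\natural$-convex functions [14], directed discrete midpoint convex functions [19], and analogues on trees, modular graphs, and root systems [11, 9, 10]. Each of these theories starts from a given geometry on the actions and a convexity condition on all variables jointly. Thapper and Živný [20] classified the finite cost families whose sums can be minimized in polynomial time. That is a different question, since local criteria also exist for NP-hard families.

Here we start from the cost and ask which neighborhoods it requires. We consider finite action and state sets, and we assume that every action is the unique best reply to some belief. This can be arranged by deleting actions that are never needed. Our results are the following:

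- We construct, from the best replies of individual players, a test that certifies optimality for any number of players and any information structure. It is the smallest such test if actions may be prescribed at some observations, or if every action is essential in the sense of section 2 (Theorem 3.7).
- Passing to a best neighbor in this test reduces the excess over the optimal cost by a factor that depends only on the cost function (Corollary 3.8).
- We characterize the costs for which unit steps suffice, under the same proviso. We also find sharp thresholds for a class of quadratic multimodular teams with three or more players and for a quadratic load balancing problem (section 4).

The main difficulty is to pass from best replies, which concern one player at a time, to global minima. We do so by a comparison principle for arbitrary functions on finite product sets (Theorem 3.2). It is proved by giving the players slightly delayed readings of two common clocks. The delays provide continuous variables with respect to which one can differentiate, as in Radner's argument.

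Section 2 contains the model. The general result is proved in section 3 and applied in section 4. The comparison principle is proved in the appendix.

## 2. Team problems

There are $N\ge 2$ players. Player $i$ has a finite action set $A_i$, and we write $A=\prod_i A_i$ and $A_{-i}=\prod_{j\ne i}A_j$. We fix a finite set $\Theta$ of states and a cost $C:A\times\Theta\to\mathbf R$. When player $i$ is singled out, we write $C(a,u,\theta)$ with $a\in A_i$ and $u\in A_{-i}$.

An *information structure* consists of a probability space $(\Omega,\mathcal F,\mathcal P)$, a random state $\theta:\Omega\to\Theta$, and measurable observation maps $h_i:\Omega\to Y_i$ into arbitrary measurable spaces. Together with $C$ it defines a *team problem*. A strategy $\gamma$ consists of measurable maps $\gamma_i:Y_i\to A_i$, and its cost is

$$J(\gamma)=E\{C(\gamma_1(h_1),\dots,\gamma_N(h_N),\theta)\}.\tag{2.1}$$

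In a *constrained* team problem, each $\gamma_i$ must in addition agree with a prescribed measurable map on a measurable, possibly empty, subset of $Y_i$. A strategy is *optimal* if it minimizes $J$ over the admissible strategies.

**DEFINITION 2.1.** *A* move *is a triple $(i,a,b)$ with $a,b\in A_i$. A* move set *$R$ is a set of moves that contains all $(i,a,a)$. We put $R_i=\{(a,b)\mid (i,a,b)\in R\}$. A* test *is a nonempty family $\mathcal T$ of move sets. An admissible strategy $\beta$ is a* neighbor *of $\gamma$ if there is one $R\in\mathcal T$ such that*

$$(\gamma_i(y),\beta_i(y))\in R_i\quad\text{for all } i \text{ and all } y\in Y_i .$$

*The test is* exact *if, in every team problem with cost $C$, every strategy without a cheaper neighbor is optimal. It is* strongly exact *if this also holds in every constrained problem.*

For example, take two players with integer actions. Let $R$ allow player 1 to go up by one and player 2 to go down by one, and let $\mathcal T$ consist of $R$ and its reversal. The twelve strategies examined in [23] are neighbors for this test.

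The next notions involve only the decision of a single player.

**DEFINITION 2.2.** *A* belief *of player $i$ is a nonnegative, not necessarily normalized, weight function $\mu$ on $A_{-i}\times\Theta$. We put*

$$c_\mu(a)=\sum_{u,\theta}\mu(u,\theta)\,C(a,u,\theta),\qquad B(\mu)=\operatorname*{arg\,min}_{a\in A_i}c_\mu(a).$$

*The elements of $B(\mu)$ are the* best replies. *A move $(i,a,b)$ with $a\neq b$ is a* tie *if $B(\mu)=\{a,b\}$ for some belief $\mu$.*

**DEFINITION 2.3.** *Beliefs $\mu,\mu'$ of player $i$ are* $R$-coupled *if they are the $(u,\theta)$- and $(u',\theta)$-marginals of a nonnegative weight function on the triples $(u,u',\theta)$ with $(u_j,u_j')\in R_j$ for all $j\ne i$. A move set $R$ is* closed *if, for every $i$ and all $R$-coupled $\mu,\mu'$,*

$$B(\mu)=\{a\},\quad B(\mu')=\{b\}\quad\Longrightarrow\quad (a,b)\in R_i .\tag{2.2}$$

*For a tie $e$, we let $R^e$ be the smallest closed move set containing $e$.*

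Thus $R$ is closed if a player responds by a move from $R$ whenever the others make moves from $R$. The coupled pairs form a convex cone that contains every pair $(\mu,\mu)$.

Intersections of closed sets are closed, so $R^e$ exists. It is found by starting from $e$ and adding the moves demanded by (2.2) until none is missing. Whether a move is a tie, or is demanded by (2.2), is a linear feasibility problem in at most $|A|^2|\Theta|$ unknowns. There are $\sum_i|A_i|^2$ moves. For rational $C$, all the sets $R^e$ can therefore be computed in time polynomial in the size of the table of $C$.

Finally, an action is *essential* if there is an unconstrained problem, with finite $\Omega$ and $Y_1,\dots,Y_N$, and an observation at which every optimal strategy takes that action. This is the case, for instance, if the action is a component of the unique minimizer of some $C(\cdot,\theta)$.

## 3. Characterization of the exact tests

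Throughout this section we make the following assumption.

**ASSUMPTION 3.1.** *For each $i$ and $a\in A_i$ there is a belief $\mu$ with $B(\mu)=\{a\}$.*

An action that violates this condition can be deleted without changing the optimal cost of any unconstrained problem, because its owner always has a best reply different from it. Deleting such actions one at a time leads to a cost that satisfies the assumption. We exclude the trivial case in which every player has only one action.

We need the following result on functions of finitely many variables.

**THEOREM 3.2 (comparison principle).** *Let $V$ be finite. For $v\in V$ let $Z_v,Z_v'$ be finite nonempty sets, and let $S_v\subset Z_v\times Z_v'$ project onto both factors. Let $S$ be the set of pairs $(z,z')$ with $(z_v,z'_v)\in S_v$ for all $v$. Let $F:\prod Z_v\to\mathbf R$ and $F':\prod Z'_v\to\mathbf R$.*

*Suppose that for every $v$ and every random pair $(W,W')$ with values in $S$ there is $(a,a')\in S_v$ such that $a$ minimizes $E\,F(\cdot,W_{-v})$ and $a'$ minimizes $E\,F'(\cdot,W'_{-v})$. Then there is $(z,z')\in S$ such that $z$ minimizes $F$ and $z'$ minimizes $F'$.*

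*Proof.* See Appendix A. □

When the $S_v$ are orders, a conclusion of this kind is familiar for submodular functions from Topkis [21]. Here the relations are otherwise arbitrary, and both functions may have many coordinatewise minima.

A *finite problem* has a finite set $V$ of variables. Each variable $z_v$ belongs to one player and ranges over that player's actions. The objective is

$$J(z)=\sum_k w_k\,C(\xi_{k1},\dots,\xi_{kN},\theta_k),\qquad w_k\ge0,\tag{3.1}$$

where the sum is finite and $\xi_{ki}$ is either a variable of player $i$ or a fixed element of $A_i$. After normalization this is a constrained team problem, in which the terms are the events and the variables are the unconstrained observations. If no fixed elements occur, it is an unconstrained problem.

Finite problems can be added and multiplied by positive numbers, and $c_\mu(z_v)$ is a finite problem. We ignore additive constants. We write $z\,R\,z'$ if $(z_v,z_v')\in R_i$ for every $i$ and every variable $v$ of player $i$.

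For each action $a$ choose a belief $\nu$ with $B(\nu)=\{a\}$. By a small perturbation we may take all its weights strictly positive. The function $\pi_a=c_\nu-c_\nu(a)$ vanishes at $a$ and is positive elsewhere. Using multiples of $\pi_a$ or $\pi_b$, we see that for distinct actions $a,b$ of one player,

$$c_\nu(b)-c_\nu(a)\ \text{ takes every real value as $\nu$ ranges over the beliefs.}\tag{3.2}$$

Such functions, and a connected graph of two-element sets of minimizers, are also used in [20].

**LEMMA 3.3.** *Let $R$ be a closed move set.*

1. *Any two actions of a player are joined by a path of ties.*
2. *If the beliefs $\mu,\mu'$ of player $i$ are $R$-coupled, then $R_i$ meets $B(\mu)\times B(\mu')$.*
3. *Let $(i,a,b)$ be a tie and $(j,c,d)\in R$, where $j\neq i$. Suppose that, for some state $\theta$ and some actions $u$ of the remaining players,*

$$C(b,d,u,\theta)+C(a,c,u,\theta)<C(a,d,u,\theta)+C(b,c,u,\theta).\tag{3.3}$$

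*Then $(i,a,b)\in R$.*

*Proof.* Part 1. In $\mathbf R^{A_{-i}\times\Theta}$, let $P$ be the sum of the nonnegative orthant and the convex hull of the vectors $C(a,\cdot)$, $a\in A_i$. The functions $\pi_a$ show that these vectors are distinct and are exactly the vertices of $P$. The vertices and bounded edges of a pointed polyhedron form a connected graph. A bounded edge is the set of minimizers on $P$ of a linear functional. This functional is bounded below on $P$, so it is nonnegative and hence a belief. Its best replies are the two ends of the edge.

Part 2. Choose $a\in B(\mu)$ and add a small multiple of $\pi_a$ to both $c_\mu$ and $c_{\mu'}$. The first function now has the unique minimizer $a$, and the minimizers of the second lie in $B(\mu')$. Choose one of them, $b$, and add a still smaller multiple of $\pi_b$ to both functions. The beliefs remain coupled, and (2.2) gives $(a,b)\in R_i$.

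Part 3. Let $\mu$ and $\mu'$ be the unit masses at $(c,u,\theta)$ and $(d,u,\theta)$. By (3.2) and (3.3) there is a belief $\nu$ such that $a$ is strictly cheaper than $b$ under $\mu+\nu$, and $b$ is strictly cheaper than $a$ under $\mu'+\nu$. Add to both a large multiple of a belief with best replies $\{a,b\}$. The resulting beliefs are $R$-coupled and have the unique best replies $a$ and $b$. □

The next lemma is the central step. It says that when the optimum jumps from one strategy to another, all moves in the jump are generated by a single tie.

**LEMMA 3.4.** *If a finite problem has exactly two minimizers $x$ and $y$, then $x\,R^e\,y$ for some tie $e$.*

*Proof.* For a variable $v$ and a point $z$, the terms of (3.1) that contain $z_v$ define a belief $\mu_v(z)$ such that $J(\cdot,z_{-v})$ equals $c_{\mu_v(z)}$ up to a constant. If $z\,R\,z'$, then $\mu_v(z)$ and $\mu_v(z')$ are $R$-coupled.

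Fix a variable $v$ with $x_v\ne y_v$. If it is the only one, then $B(\mu_v(x))=\{x_v,y_v\}$, and this tie has the required property. Otherwise put

$$D(z)=J(y_v,z_{-v})-J(x_v,z_{-v}).$$

Neither $(y_v,x_{-v})$ nor $(x_v,y_{-v})$ is a minimizer, so $D(x)>0>D(y)$. By part 1 of Lemma 3.3 we can pass from $x$ to $y$ by changing one variable at a time along ties. At some step $z\to z'$ we have $D(z')<D(z)$. Let $e$ be the tie used in that step.

By (3.2) there is a belief $\nu$ such that $\mu=\mu_v(z)+\nu$ and $\mu'=\mu_v(z')+\nu$ satisfy

$$c_\mu(x_v)<c_\mu(y_v),\qquad c_{\mu'}(y_v)<c_{\mu'}(x_v).$$

These beliefs are $R^e$-coupled. For small $\eta>0$ the functions

$$F(w)=J(w)+\eta\,c_\mu(w_v),\qquad F'(w)=J(w)+\eta\,c_{\mu'}(w_v)$$

have the unique minimizers $x$ and $y$, respectively.

We apply Theorem 3.2, using the relation $R^e_i$ for each variable of player $i$. Let $(W,W')$ be random with $W\,R^e\,W'$, and let $s$ be a variable. Up to constants, $E\,F(\cdot,W_{-s})$ and $E\,F'(\cdot,W'_{-s})$ are the cost functions of the beliefs $E\,\mu_s(W)$ and $E\,\mu_s(W')$, with $\eta\mu$ and $\eta\mu'$ added if $s=v$. These beliefs are $R^e$-coupled, so part 2 of Lemma 3.3 verifies the hypothesis. The conclusion is $x\,R^e\,y$. □

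Such jumps provide all the improvements that are needed. This is a version of the classical relation between exact neighborhoods and edges of polytopes; see [15, Chap. 19].

**LEMMA 3.5.** *If $x$ does not minimize a finite problem $J$, then there is a point $y$ with $J(y)<J(x)$ such that $x$ and $y$ are the only minimizers of some finite problem on the same variables.*

*Proof.* Put $U(z)=\sum_v\pi_{x_v}(z_v)$ and

$$t=\max_{z\ne x}\frac{J(x)-J(z)}{U(z)}>0 .$$

The minimizers of $J+tU$ are $x$ and a nonempty set $Y$ of points at which $J$ is smaller than $J(x)$.

Let $\varphi(z)=(C(z_v,\cdot))_{v\in V}$, where $C(z_v,\cdot)$ is the vector used in the proof of Lemma 3.3. The function $w\mapsto\sum_v\pi_{z_v}(w_v)$ is affine in $\varphi(w)$ and has the unique minimizer $z$. Hence the points $\varphi(z)$, $z\in Y\cup\{x\}$, are distinct, and each is a vertex of their convex hull.

Choose an edge $[\varphi(x),\varphi(y)]$ of this polytope and a linear functional $\ell$ whose minimizers on the polytope form that edge. For small $\eta>0$, the minimizers of $J+tU+\eta\,\ell\circ\varphi$ are $x$ and $y$. The beliefs defining $U$ are strictly positive, so for small $\eta$ all weights remain nonnegative and this function is a finite problem. □

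Conversely, all moves of $R^e$ occur together in one jump. We construct it with a hierarchy of increasingly unlikely observations, as in the contagion arguments of Rubinstein [18] and Weinstein and Yildiz [24].

**LEMMA 3.6.** *For every tie $e$ there is a finite problem with exactly two minimizers $x,y$ such that every move set $R$ with $x\,R\,y$ contains $R^e$.*

*Proof.* Start with one variable $v_0$ and the objective $c_{\mu_0}(z_{v_0})$, where $\mu_0$ is a belief that exhibits the tie $e$. Label its minimizers so that $e$ leads from $x_{v_0}$ to $y_{v_0}$.

Suppose that a problem $J$ with exactly two minimizers $x,y$ has been constructed, and let $T$ be the smallest move set with $x\,T\,y$. If $T$ is not closed, there are $T$-coupled beliefs $\mu,\mu'$ of some player $i$ with $B(\mu)=\{a\}$, $B(\mu')=\{b\}$, and $(a,b)\notin T_i$.

Introduce a new variable of player $i$. For each triple $(u,u',\theta)$ of the coupling, form a term with the weight and state of that triple and with the new variable in position $i$. In position $j\ne i$ put the fixed action $u_j$ if $u_j=u_j'$. Otherwise put a variable $v$ of player $j$ with $(x_v,y_v)=(u_j,u_j')$. The sum $G$ of these terms satisfies

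$$G(\cdot,x)=c_\mu,\qquad G(\cdot,y)=c_{\mu'} .$$

By (3.2) we can add a term $c_\nu(z_{v_0})$ to $G$ so that $G(a,x)=G(b,y)$. For large $M$, the minimizers of $MJ+G$ are then exactly $(a,x)$ and $(b,y)$.

This step adds $(i,a,b)$ to $T$. After finitely many steps $T$ is closed. It contains $e$, and therefore $R^e$. □

We can now prove the main theorem.

**THEOREM 3.7.** *Under Assumption 3.1, the following statements about a test $\mathcal T$ are equivalent:*

1. *$\mathcal T$ is strongly exact;*
2. *for every tie $e$, some member of $\mathcal T$ contains $R^e$.*

*They imply*

3. *$\mathcal T$ is exact.*

*If every action is essential, then all three statements are equivalent.*

*Proof.* $2\Rightarrow1$. For finite problems this follows from Lemmas 3.5 and 3.4. In a general constrained problem, let $\gamma,\beta$ be strategies with $J(\beta)<J(\gamma)$. Replace each observation $y$ of player $i$ by the pair $(\gamma_i(y),\beta_i(y))$, together with the indication whether the action at $y$ is prescribed. This gives a finite problem in which both $\gamma$ and $\beta$ are available. Hence $\gamma$ has a cheaper neighbor there. That neighbor is an admissible strategy of the original problem and has the same cost in it.

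$1\Rightarrow2$. Take the problem of Lemma 3.6 and add a small multiple of $\pi_{y_{v_0}}(z_{v_0})$. In the resulting problem $J$, the only point cheaper than $x$ is $y$. So $y$ must be a neighbor of $x$, and some member of $\mathcal T$ contains $R^e$.

The implication $1\Rightarrow3$ is immediate.

$3\Rightarrow2$ when all actions are essential. Take the same problem $J$. For every fixed action $a$ that occurs in it, choose an unconstrained finite problem $J_a$, on new variables, with a variable $v_a$ that equals $a$ in all minimizers. Replace each occurrence of the fixed action $a$ in $J$ by $z_{v_a}$, and add $M\sum_aJ_a$. The new problem is unconstrained.

Let $z^\circ$ minimize $\sum_aJ_a$. The point $(y,z^\circ)$ is cheaper than $(x,z^\circ)$. For large $M$, every point cheaper than $(x,z^\circ)$ minimizes $\sum_aJ_a$. It then has $z_{v_a}=a$ for all $a$, and so agrees with $y$ on the old variables. By exactness one such point is a neighbor of $(x,z^\circ)$, and again some member of $\mathcal T$ contains $R^e$. □

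The last implication does need an extra hypothesis. For $C=(u_1-u_2)^2$ on $\{0,1\}^2$, the test that only allows moves to $0$ is exact, although it omits the ties from $0$ to $1$.

The test also measures how far a strategy is from being optimal.

**COROLLARY 3.8.** *Under Assumption 3.1 there is a constant $K\ge1$, depending only on $C$, such that for every strongly exact test, every constrained or unconstrained problem, and every admissible strategy $\gamma$,*

$$J(\gamma)-\inf J\ \le\ K\sup\{J(\gamma)-J(\beta)\mid \beta\text{ is a neighbor of }\gamma\}.\tag{3.4}$$

*Proof.* It suffices to treat the test $\{R^e\mid e\text{ a tie}\}$. Compare $\gamma$ with any other strategy, and coarsen the observations as in the proof of Theorem 3.7. We may take the set of all moves $(i,a,b)$ as the set of variables. The two strategies then become the fixed points $x_{(i,a,b)}=a$ and $y_{(i,a,b)}=b$.

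Only finitely many different terms can occur in (3.1), so the coarsened problem is $J_w$ for a weight vector $w\geq0$ of fixed dimension. The functions

$$G(w)=J_w(x)-J_w(y),\qquad L_z(w)=J_w(x)-J_w(z),$$

where $z$ ranges over the neighbors of $x$, are linear in $w$ and depend only on $C$. By Theorem 3.7, the inequalities $w\ge0$ and $L_z(w)\le0$ for all $z$ imply $G(w)\le0$. Farkas' lemma gives numbers $k_z\geq0$ with $G(w)\le\sum_zk_zL_z(w)$ for all $w\ge0$. Take $K=\max(1,\sum_zk_z)$. □

In particular, a step to a best neighbor multiplies $J(\gamma)-\inf J$ by at most $1-1/K$, whatever the size of the observation spaces.

## 4. Solution of three classes of team problems

We first consider the neighborhood used in [23]. Let $A_i=\{0,\dots,n_i\}$, and let $I$ be the set of moves of length at most one. For a function $c$ on $A_i$, write $\Delta_kc=c(k+1)-c(k)$.

**COROLLARY 4.1.** *Under Assumption 3.1, the test $\{I\}$ is strongly exact if and only if, for every $i$ and $0<k<n_i$, there is $\lambda_{ik}>0$ such that*

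$$\Delta_kC(\cdot,u',\theta)\ \ge\ \lambda_{ik}\,\Delta_{k-1}C(\cdot,u,\theta)\tag{4.1}$$

*for all $\theta$ and all $u,u'\in A_{-i}$ with $\max_j|u_j-u_j'|\le1$.*

*Proof.* Assume (4.1). Then $\Delta_kc_{\mu'}\ge\lambda_{ik}\Delta_{k-1}c_\mu$ for $I$-coupled beliefs. Taking $\mu=\mu'$ shows that the differences of $c_\mu$ remain nonnegative once they are nonnegative, and remain positive once they are positive. So $B(\mu)$ is an interval, and all ties lie in $I$.

If $B(\mu)=\{a\}$ and $a\le n_i-2$, then $\Delta_ac_\mu>0$. Hence $\Delta_kc_{\mu'}>0$ for all $k>a$, and $\max B(\mu')\le a+1$. By symmetry $I$ is closed, and Theorem 3.7 applies.

Conversely, let $\{I\}$ be strongly exact, so that every $R^e$ lies in $I$. By part 1 of Lemma 3.3 the ties are exactly the unit steps. Fix $i$ and $k$. We have

$$\Delta_{k-1}c_\mu>0\ \Rightarrow\ \max B(\mu)\le k-1,\qquad \Delta_kc_{\mu'}<0\ \Rightarrow\ \min B(\mu')\ge k+1.\tag{4.2}$$

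Indeed, suppose that $\Delta_{k-1}c_\mu>0$ and that some $b\ge k$ lies in $B(\mu)$. For small $\eta>0$, a minimizer of $c_\mu+\eta\pi_b$ over $\{0,\dots,k-1\}$ has no cheaper neighbor and is not optimal, which is a contradiction. The second implication is symmetric.

Suppose that $\Delta_{k-1}c_\mu>0>\Delta_kc_{\mu'}$ for some $I$-coupled beliefs. Represent the coupling by a finite list of triples $(u^m,u'^m,\theta^m)$ with positive weights. Among all such beliefs and lists, choose one with the fewest pairs $(m,j)$ for which $u^m_j\ne u'^m_j$.

For such a pair, replacing $u_j^m$ by $u'^m_j$ leaves $\mu'$ unchanged. By minimality it must make $\Delta_{k-1}c_\mu$ nonpositive, so it strictly lowers $\Delta_{k-1}C(\cdot,u^m,\theta^m)$. This is (3.3) for the ties $e=(i,k-1,k)$ and $(j,u^m_j,u'^m_j)$. Since (3.3) is symmetric in the two moves, the second tie belongs to $R^e$. Thus $\mu,\mu'$ are $R^e$-coupled. By (4.2) and part 2 of Lemma 3.3, $R^e$ contains a move of length at least two, a contradiction.

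The convex cone of pairs $(s,t)=(\Delta_{k-1}c_\mu,\Delta_kc_{\mu'})$ therefore misses the quadrant $s>0>t$. By separation there are $p,q\ge0$, not both zero, with $ps\le qt$ on the cone. The beliefs defining $\pi_{k-1}$ and $\pi_{k+1}$ give a point with $s>0$ and a point with $t<0$. Hence $p,q>0$, and (4.1) holds with $\lambda_{ik}=p/q$. □

With $\lambda_{ik}=1$, condition (4.1) is an instance of the directed midpoint inequality of Tamura and Tsurumi [19], whose sufficiency is known. It holds for all multimodular costs with two players. With more players longer steps may be needed, and the next result decides for a class of multimodular costs whether steps of bounded length suffice.

**COROLLARY 4.2.** *Let $N\ge3$ and $A_i=\{0,\dots,n\}$ with $n\geq1$. Let $q_i>0$ be rational, and let*

$$C(u,\theta)=\Big(\sum_iu_i\Big)^2+\sum_i\big(q_iu_i^2-\theta_iu_i\big),\qquad\theta\in\{-M,M\}^N,$$

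*where $M$ is sufficiently large in terms of the other data. Put $\sigma=\sum_i1/(2+q_i)$. If $\sigma\le1$, there is an exact test whose moves have lengths bounded independently of $n$. If $\sigma>1$, every exact test contains a move of length $n$.*

*Proof.* Under a normalized belief, the best replies of player $i$ are the points of $A_i$ nearest to

$$p=\frac{\tfrac12E\theta_i-\sum_{j\ne i}Eu_j}{1+q_i}.\tag{4.3}$$

Since $M$ is large, the law of $\theta$ can place $p$ anywhere in $[0,n]$, whatever the others do. The ties are therefore the unit steps. The quadratic part of $C$ is strictly convex, so any given profile is the unique optimum of a problem without observations and with a suitable law of $\theta$. Hence all actions are essential, and Assumption 3.1 holds.

Let $\sigma\le1$. Choose $r>0$ so that the numbers $r_i=r/(2+q_i)$ are integers. Then

$$\sum_{j\ne i}r_j\le(1+q_i)\,r_i\quad\text{for all }i.\tag{4.4}$$

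Let $R_i$ consist of the moves of length at most $r_i$. For $R$-coupled beliefs, the values $p,p'$ of (4.3) differ by at most $r_i$. If $a<b$ are their unique nearest points, then $p<a+\frac12$ and $p'>b-\frac12$, so $b-a\le r_i$. The case $b<a$ is symmetric. Thus $R$ is closed and contains all ties, and $\{R\}$ is exact.

Now let $e$ be a tie. By part 3 of Lemma 3.3, a unit step of one player in $R^e$ brings in all unit steps of the others in the opposite direction. Since $N\ge3$, the set $R^e$ contains all unit steps. Its reversal is then closed and contains $e$, so $R^e$ is symmetric.

Let $r_i\ge1$ be the largest length of a move in $R^e_i$, and suppose that all $r_i<n$. If (4.4) fails for $i$, let the others make their longest downward moves with a suitable probability. This shifts $p$ from $\frac12-\eta$ to $r_i+\frac12+\eta$ for some small $\eta>0$. Then $(0,r_i+1)\in R_i^e$, which is impossible. So (4.4) holds, that is, $r_i\ge(\sum_jr_j)/(2+q_i)$ for all $i$. Summing gives $\sigma\le1$. □

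In the last class the actions are vectors. Each of $N$ schedulers distributes $n$ jobs over three processors, and the cost is quadratic in the loads.

**COROLLARY 4.3.** *Let $N,n\geq2$ and $q>0$. Let $A_i=\{a\in\mathbf Z^3\mid a\geq0,\ a_1+a_2+a_3=n\}$ and*

$$C(u,\theta)=\Big\|\sum_iu_i\Big\|^2+\sum_i\big(q\|u_i\|^2-\theta_i\cdot u_i\big),\qquad\theta\in\{-M,M\}^{3N},$$

*with the Euclidean norm and $M$ sufficiently large. The test in which each scheduler reassigns at most one job at each observation is exact if and only if $q\ge(3N-5)/2$.*

*Proof.* As before, all actions are essential, and the best replies are the points nearest to the vector (4.3). Let $R$ be the move set of the test. Its nonzero displacements are the six differences of unit vectors, which we call roots. Put $\alpha=(N-1)/(1+q)$, so that the stated condition is $\alpha\le\frac23$. For $R$-coupled beliefs, the shift $\delta=p'-p$ ranges over $\alpha$ times the convex hull of the roots.

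Let $a,b$ be best replies for $p,p'$, and put $d=b-a$. Let $\rho$ be a root whose entry $+1$ is at a positive entry of $d$ and whose entry $-1$ is at a negative one. Then $a+\rho$ and $b-\rho$ are actions, so $\rho\cdot(p-a)\le1$ and $\rho\cdot(b-p')\le1$. Hence

$$\rho\cdot d\le2+\rho\cdot\delta,\tag{4.5}$$

with strict inequality if the best replies are unique.

Suppose that $d$ is neither zero nor a root. Up to sign and permutation, $d=(k+l,-k,-l)$ with $k\ge l\ge0$ and $k+l\ge2$. If $l=0$, then (4.5) gives $4\le2+2\alpha$. If $l\geq1$, adding (4.5) for $(1,-1,0)$ and $(1,0,-1)$ gives $6\le4+3\alpha$. For unique best replies these inequalities are strict, so $R$ is closed when $\alpha\le\frac23$. The same computation with $\delta=0$ shows that all ties lie in $R$. This proves sufficiency.

Every reassignment of one job is a tie, as one sees by placing $p$ at its midpoint. For two such moves of different players, (3.3) holds when their roots have a negative inner product. Repeated use of part 3 of Lemma 3.3 gives $R\subset R^e$ for every tie $e$.

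Take $a=(0,1,n-1)$ and $d=(2,-1,-1)$. The unique action nearest to $a+sd$ is $a$ for $0\le s<\frac13$, and $a+d$ for $\frac23<s\le1$. Since $d/2$ is the mean of two roots, every shift $td$ with $0\le t\le\alpha/2$ occurs. If $\alpha>\frac23$, it follows that $(a,a+d)\in R^e_i$, so the test is not exact. □

## 5. Conclusions

For finite action and state sets, and under Assumption 3.1, ties and best replies determine the smallest strongly exact test. When all actions are essential, it is also the smallest exact test. A question about all information structures is thereby reduced to finitely many linear programs concerning one player.

The theorem says where an improvement must be sought. It does not say that finding the best neighbor is easy, since for binary actions the unit neighborhood is already the entire strategy space. We have not estimated the constant in Corollary 3.8, and for one fixed information structure a smaller test may suffice. Dynamic teams, in which actions affect observations, are not covered.

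## Appendix A. Coordinatewise minima and delayed clocks

In this appendix we prove Theorem 3.2. Noisy signals, with regions in which the action is forced, are the device of global games [3], and Frankel, Morris, and Pauzner [6] use them to select potential maximizers in supermodular games. Shifting a whole profile and comparing first-order changes of a potential is also the method of Yedla, Jian, Nguyen, and Pfister [25] for spatially coupled recursions; see also [4]. Related selection results for dynamics appear in [2, 7]. We borrow the noisy signals and the shift. The arguments in [6, 25] use monotonicity, which is not available here. We use the exponential decay of the clock density instead.

Let $Z=\prod_{v\in V}Z_v$ be a finite product set, let $n=|V|$, and let $F:Z\to[0,1]$. Fix $\varepsilon\in(0,1)$ and a smooth probability density $\kappa$ on $\mathbf R$ with support in $[0,1]$. Put $L=\int|\kappa''|$.

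Let the *clocks* $T^1,T^2$ be exponential with rate $\varepsilon$, and let the *delays* $D_v^1,D_v^2$, $v\in V$, have density $\kappa$. All these variables are independent. Coordinate $v$ observes

$$s_v=(T^1-D^1_v,\ T^2-D_v^2).$$

**DEFINITION A.1.** *Let $x^1,x^2\in Z$. A* rule *for $(x^1,x^2)$ is a family $\zeta$ of Borel maps $\zeta_v:\mathbf R^2\to Z_v$ such that*

$$\zeta_v(s)=x_v^1\ \text{ if }s^1<0,\qquad \zeta_v(s)=x^2_v\ \text{ if }s^1\ge0>s^2 .\tag{A.1}$$

*On the quadrant $[0,\infty)^2$ the maps are unrestricted. The cost of a rule is $F[\zeta]=E\,F((\zeta_v(s_v))_{v\in V})$. A rule is* $\eta$-coordinatewise minimal *if no replacement of a single $\zeta_v$ that respects (A.1) lowers the cost by more than $\eta$.*

**LEMMA A.2.** *If $\eta>0$ and $\zeta$ is $\eta$-coordinatewise minimal, then for $k=1,2$,*

$$F[\zeta]\le F(x^k)+(n+1)\varepsilon+\frac{n(1+L)\sqrt\eta}{\varepsilon}.\tag{A.2}$$

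*Proof.* Fix $k$, let $l$ be the other index, and let $e_k$ be the $k$th unit vector of $\mathbf R^2$. For $\delta\in\mathbf R^V$ put

$$\Phi(\delta)=E\,F\big((\zeta_v(s_v-\delta_ve_k))_{v\in V}\big).$$

The shift amounts to replacing $D^k_v$ by $D^k_v+\delta_v$. Hence

$$\Phi(\delta)=\int_{\mathbf R^V} H(r)\prod_v\kappa(r_v-\delta_v)\,dr$$

for a measurable function $H$ with values in $[0,1]$ that does not depend on $\delta$. So $\Phi$ is smooth, $|\partial_v^2\Phi|\le L$, and $\Phi(0)=F[\zeta]$.

*Shifting one coordinate.* Fix $v$ and $t>0$. Let $\tilde\zeta_v(s)=\zeta_v(s-te_k)$ on $[0,\infty)^2$, and $\tilde\zeta_v(s)=\zeta_v(s)$ elsewhere. This replacement respects (A.1).

Outside the quadrant, the value of $\zeta_v$ depends only on which coordinates are negative. So $\tilde\zeta_v(s)$ can differ from $\zeta_v(s-te_k)$ only if $0\le s^k<t$ and $s^l<0$. For $s=s_v$ these two events are independent. The first has probability at most $\varepsilon t$, because the density of $s_v^k$ is at most $\varepsilon$. The second has probability at most $\mathcal P(T^l<1)\le\varepsilon$. Writing $\mathbf 1_v$ for the $v$th unit vector of $\mathbf R^V$, we obtain

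$$\Phi(t\mathbf 1_v)\ge\Phi(0)-\eta-\varepsilon^2t .$$

Taylor's formula with $t=\sqrt\eta$ gives

$$\partial_v\Phi(0)\ge-\varepsilon^2-(1+L)\sqrt\eta .\tag{A.3}$$

*Shifting all coordinates.* For $r\in\mathbf R$, let $\psi(r)$ be the cost of $\zeta$ when $T^k$ is replaced by the constant $r$. This function is continuous, again because the delays have a smooth density. With $\mathbf 1=(1,\dots,1)$,

$$\Phi(t\mathbf 1)=\int_0^\infty\varepsilon e^{-\varepsilon r}\psi(r-t)\,dr=e^{-\varepsilon t}\int_{-t}^\infty\varepsilon e^{-\varepsilon r}\psi(r)\,dr .$$

Differentiation at $t=0$ yields

$$\sum_v\partial_v\Phi(0)=\varepsilon\big(\psi(0)-\Phi(0)\big).\tag{A.4}$$

If $T^k$ is replaced by $0$, then almost surely $s_v^k<0$ for every $v$. With probability at least $1-\varepsilon$ we also have $T^l\ge1$, and then $s^l_v\geq0$ for every $v$. On this event (A.1) forces the point $x^k$. Thus $\psi(0)\le F(x^k)+\varepsilon$. Combining this with (A.3) and (A.4) proves (A.2). □

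*Proof of Theorem 3.2.* Increasing affine changes of $F$ and $F'$ affect neither the hypothesis nor the conclusion. We may therefore assume that both functions take values in $[0,1]$ and have minimum $0$. Since each $S_v$ projects onto both factors, there are pairs $(x^1,x'^1),(x^2,x'^2)\in S$ with

$$F(x^1)=0,\qquad F'(x'^2)=0 .$$

Consider all pairs consisting of a rule $\zeta$ for $(x^1,x^2)$ and a rule $\zeta'$ for $(x'^1,x'^2)$ such that $(\zeta_v(s),\zeta'_v(s))\in S_v$ for all $v$ and $s$. Such pairs exist. Given $\eta>0$, choose one for which $F[\zeta]+F'[\zeta']$ is within $\eta$ of its infimum. Put $W=(\zeta_v(s_v))_v$ and $W'=(\zeta'_v(s_v))_v$, so that $(W,W')\in S$.

We claim that both rules are $\eta$-coordinatewise minimal. Fix $v$. The conditional law of $(W,W')$ given $s_v=s$ is a distribution on the finite set $S$, and we take a version that is Borel in $s$. By hypothesis, for each $s\in[0,\infty)^2$ some pair $(a,a')\in S_v$ minimizes both conditional expected costs. Choosing the first such pair in a fixed enumeration of $S_v$, and keeping (A.1) outside the quadrant, defines Borel maps $\hat\zeta_v,\hat\zeta_v'$.

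The map $\hat\zeta_v$ is a best replacement of $\zeta_v$ among all maps that respect (A.1), and likewise $\hat\zeta'_v$ is a best replacement of $\zeta'_v$. The two gains are nonnegative. The new pair of rules is again one of the pairs under consideration, so the gains sum to at most $\eta$. Each is therefore at most $\eta$, which proves the claim.

Apply Lemma A.2 to $F$ with $k=1$ and to $F'$ with $k=2$. This gives

$$\min_{(z,z')\in S}\big(F(z)+F'(z')\big)\le F[\zeta]+F'[\zeta']\le2(n+1)\varepsilon+\frac{2n(1+L)\sqrt\eta}{\varepsilon}.$$

Let $\eta\to0$ and then $\varepsilon\to0$. The left-hand side depends on neither, so it equals $0$. A pair that attains it consists of a minimizer of $F$ and a minimizer of $F'$. □
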